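# Inductive Matrix Completion from Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inductive matrix completion recovers a rank-$r$ matrix from a few entries and $n$ features per row and column. Its exact recovery theory covers uniformly sampled entries and a few special designs. We determine, up to a universal constant, which fixed sets of entries suffice. The answer is a single number, the *capacity* of the pattern, which is computed by maximum flow. If the capacity is below 1, no features make the matrix identifiable. If it is at least 13, almost all features do. For Gaussian features, we give a polynomial-time algorithm that succeeds on every pattern of capacity at least $C(1+r^{-1}\log n)$. Thus, for $r\ge\log n$, the computational and information-theoretic thresholds agree up to a constant on every pattern. For all ranks, any $Crn$ entries with at most $r$ per row and column recover all rank-$r$ matrices simultaneously and stably. We need no expansion, connectivity, incoherence assumption or bound on the condition number.

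## 1 Introduction

Recommendation, multi-label learning and gene-disease prediction all involve a partially observed matrix whose rows and columns have features. Inductive matrix completion models it as $L^*=XM^*Y^\top$. Here $X\in\mathbb R^{d_1\times n_1}$ and $Y\in\mathbb R^{d_2\times n_2}$ are known, and $M^*$ is an unknown matrix of rank $r$. Write $n=\max\{n_1,n_2\}$ and $d=\max\{d_1,d_2\}$.

Under uniform sampling and incoherence, Xu et al. (2013) recovered $M^*$ from $O(rn\log n\log d)$ entries by convex relaxation. Zhang, Du and Gu (2018) obtained a linearly convergent method using $O(r^2n\log n\log d)$ entries. The experiments of Zhang et al. point beyond this theory in two ways. With random features, they see a phase transition at a constant multiple of $rn$. Also, neither of their real data sets is uniformly sampled: one consists of whole rows, and the other of the associations that biologists happen to have found.

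For a general pattern, the number of entries says little. A complete $(n-1)\times(n-1)$ block does not determine even a rank-one matrix, whereas $O(n)$ diagonal entries do. This raises the following question.

**Which observation patterns determine the matrix, and can a single efficient algorithm recover it from all of them?**

We answer the first part up to a factor of 13 for generic features. For Gaussian features, we answer the second part up to a universal constant when $r\ge\log n$, and up to a factor $O(r^{-1}\log n)$ otherwise. For patterns with at most $r$ entries per row and column, the loss is a constant at every rank.

### 1.1 Main Challenges and Technical Insights

The measurements $x_i^\top M^*y_j$ are dependent, and all $Crn$ of them may be built from only $O(n)$ feature vectors. Along a rank-one direction, a constant relative deviation can then have probability $e^{-O(n)}$. This is too large for a union bound over rank-$r$ matrices.

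Zhang et al. remove dependence by drawing fresh samples in logarithmically many rounds. Our first insight is that the resampling can take place inside the proof, at no cost in samples. Suppose a bad direction $H$ exists, chosen after seeing the features. We describe $H$ in stages of doubling rank, so that stage $q$ reveals $O(n2^q)$ bits. A transportation inequality then lets us move the features slightly to make them exactly Gaussian again, in a basis adapted to $H$. An approximate dual certificate for one fixed matrix now rules out $H$.

The second difficulty is that nuclear norm minimization fails on some patterns that do determine $M^*$ (Section 6). We show that a pattern of large capacity contains either a large bounded-degree part or a large family of heavily observed columns. In the latter case, a weighted program recovers the column space of $M^*$, and a linear system gives the rest.

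### 1.2 Organization and Notation

Section 2 discusses earlier work, and Section 3 defines capacity. Sections 4 and 5 present the algorithm and its guarantees. Section 6 gives examples and Section 7 concludes. Proofs are in the appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|H\|_{(r)}=\sum_{l\le r}\sigma_l(H)$. The space of matrices supported on a set of entries $\Gamma$ is $\mathbb R^\Gamma$, and $\mathcal P_\Gamma$ is the projection onto it. A *frame* is a matrix with orthonormal columns. A *standard Gaussian* matrix has independent $N(0,1)$ entries. The constants $c_0,c_1,c_2$ are universal, and $C$ is a universal constant that may change from line to line.

## 2 Related Work

### 2.1 Low-Rank Matrix Completion

The theory of uniform sampling begun by Candès and Recht (2009) now includes nonconvex algorithms with nearly optimal or optimal sample complexity (Cai et al., 2026; Hariri, 2026). For fixed patterns without features, identifiability has been studied through rigidity and algebraic geometry (Singer and Cucuringu, 2010; Király et al., 2015), and efficient recovery under expansion (Bhojanapalli and Jain, 2014). That problem requires a connected pattern with at least $r$ entries in every row and column. Our patterns may be disconnected and have all degrees below $r$.

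### 2.2 Matrix Completion with Side Information

Uniform sampling is treated by Xu et al. (2013), Jain and Dhillon (2013), Zhang et al. (2018), Zilber and Nadler (2022), and Yang and Ma (2026). These works allow general incoherent features, while our algorithmic results need Gaussian ones. Ledent et al. (2021) bound the prediction error under general sampling distributions, but do not obtain exact recovery.

Three special patterns have their own literature.

- A matching gives independent rank-one measurements. For these, Theorem 5.2 is essentially due to Cai and Zhang (2015).
- Whole rows and columns give the design of Wagner and Zuk (2015).
- Disjoint stars give column-wise sensing, or multi-task representation learning, with independent covariates for each task (Nayer and Vaswani, 2021; Ding et al., 2026).

Table 1: Exact recovery guarantees. Incoherence and condition number factors are suppressed in the first three rows.

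| Work | Pattern | Features | Entries used |
|---|---|---|---|
| Xu et al. (2013) | uniform | incoherent | $O(rn\log n\log d)$ |
| Zhang et al. (2018) | uniform | incoherent | $O(r^2n\log n\log d)$ |
| Yang and Ma (2026) | uniform | incoherent | $O(r^2n\log d)$ |
| Cai and Zhang (2015) | matching | Gaussian | $O(rn)$ |
| Theorem 5.2 | any with degrees $\le r$ | Gaussian | $O(rn)$ |
| Theorem 5.4 | any with enough capacity | Gaussian | $O(rn+n\log n)$ |

Our coupling builds on the sequential transportation method of Marton (1996) and Talagrand (1996). Its use of information at several scales is related to Asadi et al. (2018). Degree weights in the nuclear norm come from Salakhutdinov and Srebro (2010), and our use of Pietsch factorization follows Le et al. (2017). Lemma A.1 concerns the tensor matroid, studied by Brakensiek et al. (2024).

## 3 Problem Setup and Preliminaries

By transposing, assume $n=n_1\ge n_2\ge r$. Let $M^*=U\Sigma V^\top$ be a compact SVD, with condition number $\kappa$. We observe $L^*_{ij}=x_i^\top M^*y_j$ for $(i,j)\in\Omega$, where $x_i$ and $y_j$ are the rows of $X$ and $Y$. Unless stated otherwise, $\Omega$ and $M^*$ are arbitrary and fixed. The *degree* of a row or column is its number of observed entries.

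**Definition 3.1.** Let $\nu_{a,b}(\Omega)$ be the largest size of a subset of $\Omega$ with row degrees at most $a$ and column degrees at most $b$. The *capacity* of $\Omega$ is
$$\operatorname{cap}(\Omega)=\min\left\{\frac{\nu_{r,n_1}(\Omega)}{rn_1},\ \frac{\nu_{n_2,r}(\Omega)}{rn_2}\right\}.$$

Each $\nu_{a,b}$ is the value of a maximum flow. To interpret the first ratio, suppose $V$ is known. There remain $rn_1$ unknowns. A row supplies at most $r$ independent equations for them, and a column at most $n_1$.

**Assumption 3.2** (Gaussian features). $X$ and $Y$ are independent standard Gaussian matrices.

The feature subspaces are then uniformly random, as in the simulations of Zhang et al. (2018). Known nonsingular covariances can be absorbed into $M^*$.

## 4 The Proposed Algorithm

We use two convex programs. The first is the usual one:
$$\min_M\|M\|_*\quad\text{subject to}\quad x_i^\top My_j=L^*_{ij},\quad(i,j)\in\Omega.\tag{4.1}$$
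For the second, let $\Gamma\subseteq\Omega$ have $m$ entries and $T$ nonempty columns, with degrees $k_j$. Put $w_j=\sqrt{k_j/m}$. The variable is a matrix $\Theta\in\mathbb R^{n\times T}$ with columns $\theta_j$:
$$\min_\Theta\|\Theta\|_*\quad\text{subject to}\quad x_i^\top\theta_j=w_jL^*_{ij},\quad(i,j)\in\Gamma.\tag{4.2}$$
Its intended solution $\Theta^*$ has columns $w_jM^*y_j$.

**Algorithm 1.** The integers $c_1,c_2$ are those of Theorems 5.2 and 5.3.

1. *Bounded degrees.* If $\nu_{r,r}(\Omega)\ge c_1rn$, return the solution of (4.1).
2. *Selection.* Otherwise take a subset attaining $m_0=\nu_{r,n}(\Omega)$, and put $s=r+\lceil\log m_0\rceil$. Delete its columns of degree below $2c_2s$. Delete entries to round every column degree down to a power of two. Delete the columns whose degree is shared by fewer than $4s$ columns. Call the result $\Gamma$.
3. *Column space.* Solve (4.2), and let $\widehat U$ consist of the top $r$ left singular vectors of the solution.
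4. *Linear system.* Solve $x_i^\top\widehat UZy_j=L^*_{ij}$, $(i,j)\in\Omega$, by least squares. Return $\widehat UZ$.

## 5 Main Theory

We begin with identifiability, which does not use Assumption 3.2.

**Theorem 5.1** (Identifiability).

(i) If $\operatorname{cap}(\Omega)<1$, then for all $X,Y$ there is a line of matrices of rank at most $r$ through $M^*$, all with the same observations.

(ii) If $\operatorname{cap}(\Omega)\ge13$, then for Lebesgue-almost all $X,Y$, no other matrix of rank at most $r$ has the same observations as $M^*$.

The next two theorems cover the two branches of the algorithm.

**Theorem 5.2** (Bounded degrees). Let Assumption 3.2 hold. Suppose $\Gamma\subseteq\Omega$ has all degrees at most $r$, and $m=|\Gamma|\ge c_1rn$. With probability at least $1-e^{-n}$, every $H\in\mathbb R^{n_1\times n_2}$ satisfies
$$\|H\|_{(r)}\le\tfrac14\|H\|_*+32\sqrt{r/m}\,\|\mathcal P_\Gamma(XHY^\top)\|_F.\tag{5.1}$$
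On this event, (4.1) recovers every matrix of rank at most $r$. Moreover, let $\lambda=64\sqrt{r/m}$. For every $M^*$ of any rank and every noise matrix $\Xi$, each minimizer $\widehat M$ of $\|M\|_*+\lambda\|\mathcal P_\Gamma(XMY^\top-L^*-\Xi)\|_F$ satisfies
$$\|\widehat M-M^*\|_*\le4\sum_{l>r}\sigma_l(M^*)+4\lambda\|\mathcal P_\Gamma(\Xi)\|_F.\tag{5.2}$$

Here the target and the noise may be chosen after seeing the features.

**Theorem 5.3** (Heavy columns). Let Assumption 3.2 hold, let $m=|\Gamma|$, and let $s\ge r+\log m$. Suppose that:

- the row degrees of $\Gamma$ are at most $r$;
- its nonzero column degrees lie in $[c_2s,n]$, and each is shared by at least $4s$ columns;
- $m\ge c_2sn$.

With probability at least $1-Cn^{-10}$, $\Theta^*$ is the unique solution of (4.2) and has the same column space as $M^*$.

Together, these give our main result.

**Theorem 5.4** (Arbitrary patterns). Let Assumption 3.2 hold. For every $M^*$ of rank $r$ and every $\Omega$ with
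$$\operatorname{cap}(\Omega)\ge c_0\left(1+\frac{\log n}{r}\right),$$
Algorithm 1 returns $M^*$ with probability at least $1-Cn^{-10}$. With the same probability, projected subgradient descent solves its convex program at a linear rate, and the algorithm reaches relative error $\epsilon$ using $\operatorname{poly}(d,\log(\kappa/\epsilon))$ arithmetic operations and SVDs.

By Theorem 5.1(i), when $r\ge\log n$ no method can weaken the capacity requirement by more than a constant factor, on any pattern.

**Corollary 5.5** (Uniform sampling). Let $X,Y$ be independent standard Gaussian matrices or independent uniformly random frames, with $\min\{d_1,d_2\}\ge Cn$. Observe each entry independently with probability $p\ge Crn/(d_1d_2)$. With probability at least $1-Ce^{-n}$, (4.1) recovers every matrix of rank at most $r$.

This establishes the order $rn$ suggested by the simulations of Zhang et al. (2018), though for a different algorithm and with an unspecified constant.

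## 6 Examples

Take $n_1=n_2=n$ and $d_1=d_2=d$.

**Isolated communities.** Let $\Omega$ consist of $\lceil c_1n/r\rceil$ complete $r\times r$ blocks that share no rows or columns. Without features, nothing links one block to another. With features, Theorem 5.2 recovers every rank-$r$ matrix, using only $O(n)$ feature vectors.

**Whole rows and columns.** Observe $t$ whole rows and $t$ whole columns, where $r\le t\le n$ and $d\ge tn/r$. The capacity is at least $t/r$, so $t\ge c_0(r+\log n)$ suffices for Algorithm 1.

Program (4.1) fails here when $t\ll n$. Let $P$ and $P'$ project onto the spans of the features of the selected columns and rows, respectively. The matrix $M^*P+P'M^*(I-P)$ is feasible, and its expected nuclear norm is at most $2\sqrt{t/n}\,\|M^*\|_*$. So (4.1) succeeds with probability at most $2\sqrt{t/n}$.

**Tasks with shared examples.** Regard each column as a regression task with parameter $M^*y_j$. Theorem 5.3 learns the common subspace exactly from $O(n(r+\log n))$ labels, whatever its condition number. Each example may be reused in $r$ tasks.

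## 7 Conclusions and Future Work

A maximum-flow quantity governs both identifiability and efficient recovery in inductive matrix completion with random features. Three limitations remain. For $r<\log n$, we do not know whether the factor $r^{-1}\log n$ in Theorem 5.4 can be removed. The algorithmic results use Gaussian features independent of the pattern. Finally, large capacity forces $d_1/n_1$ and $d_2/n_2$ to exceed a constant, so the transition to ordinary matrix completion is left open.

## A Proofs of the Main Results

The lemmas stated here are proved in Appendix B. Put $A=XU$ and $B=YV$, with rows $a_i$ and $b_j$. Given $\Gamma$, the matrix $A_{[j]}$ consists of the rows $a_i$ with $(i,j)\in\Gamma$, and $B_{[i]}$ of the rows $b_j$ with $(i,j)\in\Gamma$. We use these subscripts for other matrices and vectors too.

### A.1 Proof of Theorem 5.1

**Lemma A.1.** If $\nu_{r,\ell}(\Omega)\ge5r\ell$, then for almost all $x_i\in\mathbb R^\ell$ and $b_j\in\mathbb R^r$, the matrices $x_ib_j^\top$ with $(i,j)\in\Omega$ span $\mathbb R^{\ell\times r}$.

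*Part (i).* Suppose $\nu_{r,n_1}(\Omega)<rn_1$; the other case is symmetric. A linearly independent subfamily of $\{x_ib_j^\top\}$ has at most $r$ members in each row and $n_1$ in each column. Hence some $\Delta\ne0$ satisfies $x_i^\top\Delta b_j=0$ on $\Omega$. The required line is $M^*+t\Delta V^\top$.

*Part (ii).* Fix $(i_0,j_0)\in\Omega$, and delete row $i_0$ and column $j_0$ to obtain $\Omega'$. Since $r+n_l\le2rn_l$, we have $\operatorname{cap}(\Omega')\ge11$. Take witnesses $\Gamma_1,\Gamma_2$ for the two ratios, of sizes $11rn_1$ and $11rn_2$.

Order the columns that meet $\Gamma_1$ by increasing ratio of $\Gamma_2$-degree to $\Gamma_1$-degree. Let $\mathcal J$ be the shortest initial segment containing at least $5rn_1$ entries of $\Gamma_1$. It contains at most $6/11$ of $\Gamma_1$, and hence at most $6/11$ of $\Gamma_2$. Thus at least $5rn_2$ entries of $\Gamma_2$ lie outside $\mathcal J$.

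A tangent vector to the rank-$r$ manifold at $M^*$ has the form $\Delta V^\top+U\Delta'^\top$ with $V^\top\Delta'=0$. Choose $y_j\in\operatorname{range}(V)$ for $j\in\mathcal J$, and let the features otherwise be generic. If the tangent vector has zero observations, Lemma A.1 on the columns in $\mathcal J$ gives $\Delta=0$. The transposed lemma on the other columns gives $\Delta'=0$. So the observations on $\Omega'$ are injective on the tangent space for one choice of $(X,Y)$, and therefore outside a proper algebraic set. This applies at every rank-$r$ matrix.

Consider $\Phi(X,Y,M)=(X,Y,\mathcal P_{\Omega'}(XMY^\top))$ on triples with $\operatorname{rank}M\le r$. Let $\mathcal Z$ be the set where $\operatorname{rank}M<r$ or the derivative is not injective. It is semialgebraic and has lower dimension than the domain. Since $\Phi$ is locally injective off $\mathcal Z$, the set $\Phi^{-1}(\Phi(\mathcal Z))$ also has lower dimension. The fibre through almost every triple therefore avoids $\mathcal Z$, so it is discrete and hence countable.

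Changes of basis in the feature spaces act transitively on rank-$r$ matrices. So this conclusion holds at our fixed $M^*$ for almost all $(X,Y)$. The countably many competing matrices do not depend on $(x_{i_0},y_{j_0})$, and almost every such pair distinguishes each of them from $M^*$. ∎

### A.2 Proof of Theorem 5.2

Let $J_r=\operatorname{diag}(I_r,0)\in\mathbb R^{n\times n}$.

**Lemma A.2** (Resampling by coupling). Let $X,Y$ be independent standard Gaussian matrices with $n\ge4r$ columns each. Let $\mathcal E$ be a set of pairs $(X,Y)$ of probability at least $e^{-n}$. Let $H=H(X,Y)\in\mathbb R^{n\times n}$ be measurable, with $\|H\|_*=1$ on $\mathcal E$.

There is a probability space carrying a pair $(X,Y)\in\mathcal E$, matrices $\tilde X=X-E$ and $\tilde Y=Y-F$, and orthogonal matrices $O_1,O_2$, such that:

(a) $\tilde XO_1$ and $\tilde YO_2$ are independent standard Gaussian matrices;

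(b) $\langle O_1J_rO_2^\top,H\rangle\ge\frac18\|H\|_{(r)}$;

(c) $\mathbb E\big[n^{-1/2}\|EH\|_*+n^{-1/2}\|HF^\top\|_*+n^{-1}\|EHF^\top\|_*\big]\le C$.

*One-sided version.* Suppose instead that $\mathcal E$ and $H\in\mathbb R^{n\times T}$ depend on $X$ alone, and fix a frame $\bar G\in\mathbb R^{T\times r}$. There are $X\in\mathcal E$, $\tilde X=X-E$ and an orthogonal $O=[W,W_\perp]$ such that $\tilde XO$ is standard Gaussian, $\langle W,H\bar G\rangle\ge\frac18\|H\bar G\|_*$, and $\mathbb E\|EH\|_*\le C\sqrt n$.

**Lemma A.3** (One approximate certificate). For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $\Gamma$ have degrees at most $r$ and $m\ge C_\varepsilon rn$ entries. Let $X,Y$ be independent standard Gaussian matrices with $n\ge r$ columns. There is $\Lambda=\Lambda(X,Y)\in\mathbb R^\Gamma$ with $\mathbb E\|\Lambda\|_F\le\sqrt{r/m}$ and
$$\mathbb E\big[\|X^\top\Lambda Y-J_r\|+\sqrt n\|\Lambda Y\|+\sqrt n\|X^\top\Lambda\|+n\|\Lambda\|\big]\le\varepsilon.\tag{A.1}$$

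*Proof of the theorem.* Pad $X$ and $Y$ with Gaussian columns until each has $4n$, and pad $H$ with zeros. After changing $c_1$, we may thus assume $n_1=n_2=n\ge4r$.

Suppose (5.1) fails with probability at least $e^{-n}$. On that event choose a violating $H$ with $\|H\|_*=1$. The condition is semialgebraic, so the choice can be measurable. Apply Lemma A.2, and let $\Lambda$ be the certificate of Lemma A.3 for $(\tilde XO_1,\tilde YO_2)$.

By Markov's inequality, with positive probability $\|\Lambda\|_F$ and the two bracketed quantities in (c) and (A.1) are all at most four times their stated bounds. We have
$$\tilde XH\tilde Y^\top=XHY^\top-EH\tilde Y^\top-\tilde XHF^\top-EHF^\top.$$
On that event, therefore,
$$\begin{aligned}\tfrac18\|H\|_{(r)}&\le4\varepsilon+\langle\Lambda,\tilde XH\tilde Y^\top\rangle\\&\le4\varepsilon+\langle\Lambda,XHY^\top\rangle+\|\Lambda\tilde Y\|\|EH\|_*+\|\tilde X^\top\Lambda\|\|HF^\top\|_*+\|\Lambda\|\|EHF^\top\|_*\\&\le C\varepsilon+4\sqrt{r/m}\,\|\mathcal P_\Gamma(XHY^\top)\|_F.\end{aligned}$$
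For a small universal $\varepsilon$, this contradicts the choice of $H$. Hence (5.1) holds.

The rest is the standard null space argument (Oymak et al., 2011). Put $\tau=\sum_{l>r}\sigma_l(M^*)$. Mirsky's inequality $\|M^*+H\|_*\ge\sum_l|\sigma_l(M^*)-\sigma_l(H)|$ and (5.1) give
$$\|M^*+H\|_*-\|M^*\|_*\ge\|H\|_*-2\|H\|_{(r)}-2\tau\ge\tfrac12\|H\|_*-\lambda\|\mathcal P_\Gamma(XHY^\top)\|_F-2\tau.\tag{A.2}$$
This proves exact recovery when $\tau=0$. Comparing the penalized objective at $\widehat M=M^*+H$ and at $M^*$ gives $\frac12\|H\|_*\le2\tau+2\lambda\|\mathcal P_\Gamma(\Xi)\|_F$, which is (5.2). ∎

### A.3 Proof of Theorem 5.3

Let $G\in\mathbb R^{T\times r}$ have rows $w_jb_j$, so that $\Theta^*=U\Sigma G^\top$. Put
$$R=\Sigma(\Sigma G^\top G\Sigma)^{-1/2},\qquad\bar G=GR.$$
Then $\bar G$ is a frame, and $U\bar G^\top$ is the polar factor of $\Theta^*$.

**Lemma A.4.** With probability at least $1-Cn^{-10}$, we have $\|G^\top G-I\|\le\frac12$ and the following. For every $H\in\mathbb R^{n\times T}$ with $\mathcal P_\Gamma(XH)=0$, the matrix $H'=U_\perp^\top H$ satisfies
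$$\|H\|_F\le C\sqrt n\|H'\|_F,\qquad|\langle U\bar G^\top,H\rangle|\le\tfrac14\|H'\|_*,\qquad\|H'\bar G\|_*\le\tfrac14\|H'\|_*.$$

On this event $G$ has rank $r$, so $\Theta^*$ has column space $\operatorname{range}(U)$. For every feasible perturbation $H$, the subgradient inequality for the nuclear norm gives
$$\|\Theta^*+H\|_*-\|\Theta^*\|_*\ge\langle U\bar G^\top,H\rangle+\|H'(I-\bar G\bar G^\top)\|_*\ge\tfrac12\|H'\|_*\ge\frac{\|H\|_F}{C\sqrt n}.\tag{A.3}$$
So the minimizer is unique. ∎

### A.4 Proof of Theorem 5.4

If Step 1 returns, Theorem 5.2 applies. Suppose it does not. We have $m_0/n\ge c_0(r+\log n)$ and $s\le r+1+\log n+\log(m_0/n)$. So $m_0/(sn)$ exceeds any prescribed constant once $c_0$ is large.

By König's edge-coloring theorem, the entries in columns of degree below $2c_2s$ split into $2c_2s$ matchings. If there were at least $m_0/2$ such entries, the $r$ largest matchings would give $\nu_{r,r}(\Omega)\ge m_0r/(4c_2s)\ge c_1rn$, a contradiction. Thus more than $m_0/2$ entries survive the first deletion, and more than $m_0/4$ survive rounding. The last deletion removes at most $4s\sum_{2^l\le n}2^l\le8sn$ entries. Hence $\Gamma$ satisfies the hypotheses of Theorem 5.3, and $\widehat U$ spans $\operatorname{range}(U)$.

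Since $\nu_{n_2,r}(\Omega)\ge5rn_2$, Lemma A.1 shows that the matrices $y_ja_i^\top$ span $\mathbb R^{n_2\times r}$ almost surely. Step 4 therefore returns $M^*$.

*Running time.* By (A.2) and (A.3), the objective grows on the feasible set by at least $\alpha$ times the Frobenius distance to the solution, where $\alpha=1/(C\sqrt n)$. Its subgradients have Frobenius norm at most $\sqrt n$. We use the step rule of Goffin (1977).

Put $\theta=\alpha^2/n\le\frac12$. If the current distance is $\delta\le\rho$, a projected subgradient step of size $\alpha\rho/n$ gives squared distance at most $\delta^2-2\theta\rho\delta+\theta\rho^2\le(1-\theta)\rho^2$. Start at the feasible point $Z_0$ of least Frobenius norm, with $\rho=2\|Z_0\|_*$, and multiply $\rho$ by $\sqrt{1-\theta}$ after each step. The bound halves every $O(n^2)$ steps.

By Wedin's theorem, an error $\delta$ in $\Theta^*$ moves $\widehat U$ by at most $C\delta/\sigma_r(M^*)$, up to rotation. Some maximal minor of the system $\{y_ja_i^\top\}$ is a nonzero integer polynomial of degree $2rn_2$ in standard Gaussians. Its $L^2$ norm is at least 1, by its leading Hermite coefficients. Lemma C.3(c) then bounds the condition number of the system by $\exp(\operatorname{poly}(d))$, with probability at least $1-Cn^{-10}$. So $\operatorname{poly}(d,\log(\kappa/\epsilon))$ steps suffice. ∎

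### A.5 Proof of Corollary 5.5

Extra constraints only help (4.1). So thin the sample until $pd_1d_2=C'rn$, for a large constant $C'$. If $\min\{d_1,d_2\}\ge8C'n$, all expected degrees are at most $r/8$. By Markov's inequality, a sampled entry lies in a row and a column of degree at most $r$ with probability at least $3/4$. Thus $\mathbb E\nu_{r,r}\ge\frac34C'rn$.

The variable $\nu_{r,r}$ is the largest size of a subset with a hereditary property, so it is self-bounding. Hence $\mathbb P(\nu_{r,r}\le\frac12\mathbb E\nu_{r,r})\le\exp(-\mathbb E\nu_{r,r}/8)$ (Boucheron et al., 2013, Theorem 6.12). Theorem 5.2 now covers Gaussian features.

Uniform frames can be written as $X(X^\top X)^{-1/2}$ and $Y(Y^\top Y)^{-1/2}$. With probability at least $1-Ce^{-n}$, both $X$ and $Y$ have condition number at most $1.1$. A nonzero null vector $H$ for the frames then satisfies $\|H\|_{(r)}\le\frac{1.21}{4}\|H\|_*<\frac12\|H\|_*$. The first inequality in (A.2) finishes the proof. ∎

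## B Proofs of the Technical Lemmas in Section A

### B.1 Proof of Lemma A.1

Pass to a subset attaining $\nu_{r,\ell}$. We build $r$ disjoint sets of columns, each meeting at least $\ell$ rows and containing fewer than $3\ell$ entries. While the current set meets $t<\ell$ rows, we maintain that it contains at most $2t$ entries.

At any such moment, the unused columns contain more than $2r\ell$ entries. Fewer than $r\ell$ of these lie in the $t$ rows. So some unused nonempty column has at least half of its entries in new rows, and adding it preserves the invariant. The finished set has fewer than $2\ell+\ell$ entries.

Put $b_j=e_l$ on the $l$-th set, and take the $x_i$ in general position. The matrices $x_ib_j^\top$ then span. So some maximal minor is a nonzero polynomial, and it is nonzero almost everywhere. ∎

### B.2 Proof of Lemma A.2

**Step 1: describing $H$ in stages.** For every subspace of $\mathbb R^n$ and every $k$, fix a $\frac14$-net in spectral norm of its $k$-column frames. The net consists of frames and has at most $9^{nk}$ elements. Let $Q=\lfloor\log_2r\rfloor$ and $r_q=\min\{2^q,r+1-2^q\}$, so that $\sum_{q=0}^Qr_q=r$.

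At stage $q=0,\dots,Q$, make the following choices.

1. Let $H_q$ be the compression of $H$ to the orthogonal complements of all earlier left and right frames. From the nets of these complements, choose *signal frames* $U_q,V_q$ within $\frac14$ of the top $r_q$ left and right singular frames of $H_q$.
2. Project $H$ on the left onto the complement of all left frames chosen so far, including $U_q$. From the net of this complement, choose a frame within $\frac14$ of the top $2^q$ left singular frame of the result. Do the same on the right.

Before stage $q$, each side has used at most $2(2^q-1)$ dimensions. Since $n\ge4r$, there is always room. At stage $Q+1$, complete both sides to orthonormal bases by a fixed rule.

Let $\mathcal D_q$ be the list of frames chosen through stage $q$. It takes at most $e^{Cn2^q}$ values. Let $O_1,O_2$ list the two bases with the signal frames first, so that $O_1J_rO_2^\top=\sum_qU_qV_q^\top$.

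**Step 2: proof of (b).** The matrix $U_qV_q^\top$ differs from the product of the exact singular frames by two matrices of rank at most $r_q$ and norm at most $\frac14$. By interlacing,
$$\langle U_qV_q^\top,H\rangle=\langle U_qV_q^\top,H_q\rangle\ge\tfrac12\|H_q\|_{(r_q)}\ge\tfrac12\sum_{l\le r_q}\sigma_{l+4(2^q-1)}(H).$$
The index $t=2^q-1+l$ runs through $1,\dots,r$, and $l+4(2^q-1)\le4t-3$. The total is therefore at least $\frac12\sum_{t\le r}\sigma_{4t-3}(H)\ge\frac18\|H\|_{(r)}$.

**Step 3: the undescribed part of $H$ is small.** Define $\gamma_0=\sigma_1(H)$ and $\gamma_{q+1}=\gamma_q/4+\sigma_{2^q+1}(H)$. We claim that projecting $H$ away from the left frames of stages before $q$ leaves norm at most $\gamma_q$. Indeed, the second choice at stage $q$ reduces the norm of the top rank-$2^q$ part by a factor of four, and the remainder has norm at most $\sigma_{2^q+1}(H)$. The same holds on the right.

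Since $\sum_q2^q\sigma_{2^q+1}(H)\le2$, the sum $S=\sum_{q\le Q+1}2^q\gamma_q$ satisfies $S\le1+S/2+4$. Thus $S\le10$.

Round each $2^q\gamma_q$ up to a multiple $t_q$ of $1/(Q+2)$. Then $\sum_qt_q\le11$, and there are at most $2^{12(Q+2)}$ possible vectors $(t_q)$. So $(t_q)$ is constant on some $\mathcal E'\subseteq\mathcal E$ of probability at least $e^{-Cn}$. Give $(X,Y)$ its law conditioned on $\mathcal E'$. If $P_q,P_q'$ project onto the left and right frames of stage $q$, then
$$\|P_qH\|,\ \|HP_q'\|\le t_q2^{-q},\qquad0\le q\le Q+1.\tag{B.1}$$

**Step 4: the coupling.** Let $Z_q$ be the pair consisting of $X$ times the left frames of stage $q$ and $Y$ times the right frames of stage $q$.

For a fixed list of frames $\mathsf d$, the corresponding vector $(Z_0,\dots,Z_q)$ is standard Gaussian under the original law. Conditioned on $\mathcal E'\cap\{\mathcal D_q=\mathsf d\}$, its density with respect to that Gaussian is at most $1/\mathbb P(\mathcal E',\mathcal D_q=\mathsf d)$. Its relative entropy, averaged over $\mathsf d$, is therefore at most
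$$\log\frac1{\mathbb P(\mathcal E')}+\log|\operatorname{range}\mathcal D_q|\le Cn2^q.$$
By the chain rule, the same bound holds for the expected relative entropy of the law of $Z_q$ given $(\mathcal D_q,Z_{<q})$.

Apply Lemma C.3(a) to this conditional law, using fresh independent randomness $\omega_q$. This gives $\tilde Z_q$, a function of $(\mathcal D_q,Z_{\le q},\omega_q)$, with
$$\mathbb E\|Z_q-\tilde Z_q\|_F^2\le Cn2^q.$$
Conditionally on $\mathcal F_q=\sigma(\mathcal D_q,Z_{<q},\omega_{<q})$, it is standard Gaussian. It is also $\mathcal F_{q+1}$-measurable. So the $\tilde Z_q$ are independent standard Gaussian blocks.

Define $\tilde X,\tilde Y$ by requiring that their products with the frames of stage $q$ equal $\tilde Z_q$. Then $(\tilde XO_1,\tilde YO_2)$ is a fixed rearrangement of these blocks, which proves (a).

**Step 5: proof of (c).** We have $\mathbb E\|EP_q\|_F^2+\mathbb E\|FP_q'\|_F^2\le Cn2^q$. For $q\le Q$, the rank of $P_q$ is at most $2^{q+1}$, so (B.1) gives $\|P_qH\|_F\le\sqrt2\,t_q2^{-q/2}$. For $q=Q+1$, we have $\|P_qH\|_F^2\le\|P_qH\|\|H\|_*\le11\cdot2^{-q}$. Hence
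$$\mathbb E\|EH\|_*\le\sum_q\mathbb E\big[\|EP_q\|_F\|P_qH\|_F\big]\le C\sqrt n,$$
and likewise for $HF^\top$. Finally,
$$\mathbb E\|EHF^\top\|_*\le\sum_{q,q'}\mathbb E\big[\|EP_q\|_F\|P_qHP'_{q'}\|\|FP'_{q'}\|_F\big]\le Cn\sum_{q,q'}t_{\max\{q,q'\}}2^{-|q-q'|/2}\le Cn.$$

**The one-sided version.** Choose the signal frames for $H\bar G$, so that $V_q\in\mathbb R^{r\times r_q}$. Make the second choice only on the left, still for $H$. Omit $Y$ from $Z_q$. Since $\sum_qV_qV_q^\top=I_r$, the matrix $W=\sum_qU_qV_q^\top$ is a frame. Let $W_\perp$ list the other left frames. Step 2 applies to $H\bar G$, and the bounds in Steps 3–5 are unchanged.

It remains to show that $[\tilde XW,\tilde XW_\perp]$ is standard Gaussian. Its inner product with a fixed matrix $[\Psi,\Psi']$ is a sum over stages. Given $\mathcal F_q$, the term of stage $q$ is centered Gaussian, because $V_q$ is $\mathcal F_q$-measurable. The conditional variances sum to the deterministic value
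$$\sum_q\|\Psi V_q\|_F^2+\|\Psi'\|_F^2=\|\Psi\|_F^2+\|\Psi'\|_F^2.$$
The associated exponential martingale has mean one, which gives the standard Gaussian moment generating function. ∎

### B.3 Proof of Lemma A.3

In this proof write $X=[A,X']$ and $Y=[B,Y']$, where $A$ and $B$ have $r$ columns. Discard the rows that do not meet $\Gamma$. Let $S=\mathcal P_\Gamma(AB^\top)$, so that $\mathbb E\|S\|_F^2=rm$. Let $D_1,D_2$ be the diagonal matrices of row and column degrees, and write $k_j$ for the column degrees.

**Case 1: $r\ge\log m$.** Take $\Lambda=S/m$. Given $B$, the matrix $S$ is Gaussian with covariance at most $\beta^2I$, where $\beta=\max_i\|B_{[i]}\|$ and $\mathbb E\beta\le C\sqrt r$. Lemma C.2 with $s=r$ gives $\mathbb E\|S\|\le Cr$. Since $\|D_l\|\le r$ and $\|D_l\|_F^2\le rm$, Lemma C.1(a) gives $\mathbb E\|D_1A\|,\ \mathbb E\|D_2B\|\le2\sqrt{rm}$.

We now use the identities
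$$\mathbb E[SY\mid X]=D_1XJ_r,\qquad\mathbb E[X^\top SY\mid Y]=J_rY^\top D_2Y,\qquad\mathbb E[J_rY^\top D_2Y]=mJ_r.$$
Lemma C.1(b) and the first identity give $\mathbb E\|SY\|\le C\sqrt{rm}$. By symmetry, $\mathbb E\|X^\top S\|\le C\sqrt{rm}$. The same lemma and the other two identities give
$$\mathbb E\|X^\top SY-mJ_r\|\le4\sqrt n\,\mathbb E\big[\|SY\|+\|D_2B\|\big]\le C\sqrt{nrm}.$$
So the left side of (A.1) is at most $C\sqrt{rn/m}$.

**Case 2: $r<\log m$.** Fix a large constant $K$. Let $S'$ be the Frobenius projection of $S$ onto $\{Z\in\mathbb R^\Gamma:\|Z\|\le Kr\}$, and take $\Lambda=S'/m$. Then $\|S'\|_F\le\|S\|_F$.

*The projection changes little.* Put
$$\zeta=\|SD_2^{1/2}\|_{\infty\to2}=\sup_{\|z\|\le1}\sum_j\sqrt{k_j}\,|\langle z,S_{*j}\rangle|.$$
Given $A$, the columns $S_{*j}$ are independent. For each $z$, the conditional mean of the sum is at most
$$\sum_j\sqrt{k_j}\|A_{[j]}\|\|z_{[j]}\|\le\Big(r\sum_jk_j\|A_{[j]}\|^2\Big)^{1/2}.$$
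By symmetrization and contraction, the expected supremum of the centered sum is at most $2(\sum_jk_j\mathbb E\|S_{*j}\|^2)^{1/2}\le2r\sqrt m$. Since $\mathbb E\|A_{[j]}\|^2\le Cr$, we get $\mathbb E\zeta\le Cr\sqrt m$.

Apply Lemma C.3(b) to $SD_2^{1/2}$. Set to zero the columns of $S$ with $\mu_j/k_j>K^2r^2/(2\zeta^2)$. The resulting matrix has norm at most $Kr$. The number $m'$ of entries removed is at most $\min\{m,2\zeta^2/(Kr)^2\}\le\sqrt{2m}\,\zeta/(Kr)$, so $\mathbb Em'\le Cm/K$. Since $\mathbb ES_{ij}^4\le9r^2$, Cauchy–Schwarz gives
$$\mathbb E\|S-S'\|_F^2\le Crm/\sqrt K.\tag{B.2}$$

*The first $r$ coordinates.* Consider the $r\times r$ matrices
$$G_1=A^\top S'B,\qquad G_2=(S'B)^\top S'B,\qquad G_3=A^\top S'S'^\top A.$$
Replacing $(A,B)$ by $(AO,BO)$, with $O$ orthogonal, fixes $S'$ and conjugates each $G_l$. So each $\mathbb EG_l$ is a multiple of the identity.

Let $\rho$ be one plus the largest absolute entry of $A$ and $B$. Projection is nonexpansive and degrees are at most $r$, so $(A,B)\mapsto S'$ has local Lipschitz constant $\operatorname{poly}(r,\rho)$. Each entry of $G_l$ is a polynomial of degree at most four in the $O(rm)$ entries of $A,B,S'$, and each variable occurs in $\operatorname{poly}(r)$ monomials. Its gradient in $(A,B)$ therefore has norm at most $\sqrt m\operatorname{poly}(K,r,\rho)$. Since $r<\log m$, the Gaussian Poincaré inequality gives
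$$\mathbb E\|G_l-\mathbb EG_l\|_F^2\le m(K\log m)^C.$$

By (B.2), $\mathbb E\operatorname{tr}G_1=\mathbb E\langle S',S\rangle=rm(1+O(K^{-1/4}))$. Each row of $S'$ has norm at most $Kr$, so
$$\operatorname{tr}G_2\le\sum_i\|S'_{i*}\|^2\|B_{[i]}\|^2\le9r\|S\|_F^2+K^2r^2\sum_i\big(\|B_{[i]}\|^2-9r\big)_+.$$
The last sum has at most $m$ terms, each of mean at most $C$ by Lemma C.1(a). Thus $\mathbb E\operatorname{tr}G_2\le CK^2r^2m$, and likewise for $G_3$. For $m$ large in terms of $K$, we conclude that
$$\mathbb E\|G_1-mI\|\le CmK^{-1/4},\qquad\mathbb E\|S'B\|+\mathbb E\|A^\top S'\|\le CK\sqrt{rm}.$$

*The remaining coordinates.* The matrices $X',Y'$ are independent of $(A,B)$. Lemma C.1(a) first gives $\mathbb E\|S'Y\|+\mathbb E\|X^\top S'\|\le CK\sqrt{rm}$. It then gives $\mathbb E\|X'^\top S'Y\|+\mathbb E\|A^\top S'Y'\|\le CK\sqrt{nrm}$. So the left side of (A.1) is at most $CK^{-1/4}+CK\sqrt{rn/m}$. Choose $K$, and then $C_\varepsilon$. ∎

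### B.4 Proof of Lemma A.4

Here $C$ does not depend on $c_2$, which we take large. Put $X'=XU_\perp$, which is standard Gaussian and independent of $(A,B)$. The condition on the columns of $H$ reads
$$A_{[j]}U^\top h_j+X'_{[j]}h_j'=0\quad\text{for all }j.\tag{B.3}$$
Group the columns into classes of equal degree. Class $c$ has $T_c\ge4s$ columns, and $B_c$ denotes its rows of $B$.

We have $\max_jw_j^2\le1/(c_2s)$ and $r+\log m\le s\le n$. By Lemma C.1(a,c), the following hold for all $i,j,c$ with probability at least $1-Cm^{-10}$:
$$\begin{gathered}\|G^\top G-I\|\le\tfrac12,\qquad\|B_c\|^2\le CT_c,\qquad\|B_{[i]}\|^2\le Cs,\\\|k_j^{-1}A_{[j]}^\top A_{[j]}-I\|\le C\sqrt{s/k_j}\le\tfrac12.\end{gathered}\tag{B.4}$$
With the same probability, $\|X'_{[j]}\|^2\le Cn$ for all $j$. The first inequality of the lemma now follows from (B.3).

The rows of $\bar G$ are $\bar g_j=w_jR^\top b_j$. They satisfy $\sum_j\|\bar g_j\|^2=r$, and (B.4) gives $\|R\|\le\sqrt2$. Below we identify column $j$ of a matrix in $\mathbb R^\Gamma$ with its $k_j$ entries in $\Gamma$.

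Call a centered Gaussian matrix in $\mathbb R^\Gamma$ *dominated* if its covariance is at most the diagonal matrix with entries $Cs/(mk_j)$. By Lemma C.2, the spectral norm of such a matrix has $L^s$ norm at most $C\sqrt{s/m}$. So it is at most $C\sqrt{s/m}$, for a larger $C$, with probability at least $1-e^{-11s}$.

**The second inequality.** Let $\Lambda$ have columns $\lambda_j=A_{[j]}(A_{[j]}^\top A_{[j]})^{-1}\bar g_j$. Then $A^\top\Lambda=\bar G^\top$, and $\|\Lambda\|_F^2\le2/c_2$ on (B.4). Write $\Lambda=\Lambda^{(1)}+\Lambda^{(2)}$, where
$$\lambda_j^{(1)}=\frac{A_{[j]}R^\top b_j}{\sqrt{mk_j}},\qquad\lambda_j^{(2)}=w_jN_jR^\top b_j,\qquad N_j=A_{[j]}\big((A_{[j]}^\top A_{[j]})^{-1}-k_j^{-1}I\big).$$

Condition on a $B$ satisfying its bounds in (B.4). The rows of $\mathcal P_\Gamma(AR^\top B^\top)$ are then independent Gaussians with covariance at most $CsI$. So $\Lambda^{(1)}$ is dominated.

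For $\Lambda^{(2)}$, we must account for the dependence of $R$ on $B$. Take polar decompositions $B_c=O_cP_c$. Condition on $A$ and all $P_c$, assuming the bounds in (B.4) that they determine. Weights are constant within a class, so this fixes $G^\top G$ and $R$. The $O_c$ remain independent uniform frames, and $\|N_j\|\le C\sqrt s/k_j$.

Let $P_c'$ be an independent copy of the unconditioned $P_c$. Then $O_cP_c'$ is standard Gaussian. Also $\mathbb EP_c'=\eta_cI$, where $\eta_c\ge\sqrt{T_c}-\sqrt r\ge\sqrt{T_c}/2$. By Jensen's inequality, replacing each $B_c$ by $O_cP_c'P_c/\eta_c$, with $R$ held fixed, can only increase $\mathbb E\|\Lambda^{(2)}\|^s$. After this replacement the $b_j$ are independent Gaussians with covariance at most $CI$. Column $j$ then has covariance at most $Cw_j^2sk_j^{-2}I=Cs(mk_j)^{-1}I$, so the new matrix is dominated.

Therefore $\|\Lambda\|\le C\sqrt{s/m}$ with probability at least $1-Cm^{-10}$. Since $X'$ is independent of $\Lambda$, Lemma C.1(a) gives
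$$\|X'^\top\Lambda\|\le\|\Lambda\|_F+C\sqrt n\|\Lambda\|\le C/\sqrt{c_2}\le\tfrac14,$$
except with further probability $e^{-n}$. The second inequality follows from
$$0=\langle\Lambda,XH\rangle=\langle U\bar G^\top,H\rangle+\langle X'^\top\Lambda,H'\rangle.$$

**The third inequality.** Fix $(A,B)$ satisfying (B.4). Let $\Pi_j$ project onto the orthogonal complement of $\operatorname{range}(A_{[j]})$, which has dimension $k_j-r$. By (B.3),
$$\Pi_jX'_{[j]}h_j'=0\quad\text{for all }j.\tag{B.5}$$
Suppose that, with probability at least $e^{-n}$ over $X'$, some solution of (B.5) has $\|H'\|_*=1$ and $\|H'\bar G\|_*>\frac14$. Choose one measurably. Pad $X'$ to $n$ columns and $H'$ with zero rows. Since $n\ge c_2s\ge4r$, the one-sided version of Lemma A.2 applies.

Put $\tilde A=\tilde XW$, and let $\tilde\Lambda$ have columns
$$\tilde\lambda_j=\frac{\Pi_j\tilde A_{[j]}\bar g_j}{k_j-r}.$$
To form $\tilde\Lambda$, start from $\mathcal P_\Gamma(\tilde AR^\top B^\top)$, whose covariance is at most $CsI$. Apply an orthogonal projection, and multiply column $j$ by a factor at most $2/\sqrt{mk_j}$. So $\tilde\Lambda$ is dominated. Also $\mathbb E\|\tilde\Lambda\|_F^2\le2/c_2$.

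The matrix $\tilde\Lambda$ is a fixed linear function of the standard Gaussian matrix $\tilde XO$. The mean of $(\tilde XO)^\top\tilde\Lambda$ is $\bar G^\top$ padded with zero rows. Lemma C.1(b) therefore gives
$$\mathbb E\|\tilde X^\top\tilde\Lambda-W\bar G^\top\|\le C/\sqrt{c_2}.$$
By (B.5), $\langle\tilde\Lambda,X'H'\rangle=0$. Hence
$$\tfrac1{32}<\langle W\bar G^\top,H'\rangle\le\|\tilde X^\top\tilde\Lambda-W\bar G^\top\|+\|\tilde\Lambda\|\|EH'\|_*.$$
Apply Markov's inequality to each of the three norms. With positive probability, the right side is at most $C/\sqrt{c_2}$. This is a contradiction for large $c_2$. ∎

## C Additional Auxiliary Lemmas

**Lemma C.1.** Let $X$ be standard Gaussian with $n$ columns.

(a) For fixed $Z$, $\mathbb E\|X^\top Z\|\le\|Z\|_F+\sqrt n\|Z\|$. The norm exceeds this bound by $t\|Z\|$ with probability at most $e^{-t^2/2}$. If $X$ has $d\ge n$ rows, then $\mathbb E\sigma_n(X)\ge\sqrt d-\sqrt n$.

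(b) For a linear map $\mathcal L$,
$$\mathbb E\big\|X^\top\mathcal L(X)-\mathbb E[X^\top\mathcal L(X)]\big\|\le2\,\mathbb E\big[\|\mathcal L(X)\|_F+\sqrt n\|\mathcal L(X)\|\big].$$

(c) Let $g_j\in\mathbb R^r$ be independent standard Gaussians, and let $s\ge r$. Let $\pi$ be a probability vector with $s\max_j\pi_j\le1$. Then $\|\sum_j\pi_jg_jg_j^\top-I\|\le C\sqrt{s\max_j\pi_j}$ with probability at least $1-e^{-11s}$.

*Proof.* Part (a) combines the Chevet–Gordon inequalities with Gaussian concentration. Part (c) is Bernstein's inequality on a net of the sphere (see Vershynin, 2018). For (b), Jensen's inequality lets us replace the mean by $X'^\top\mathcal L(X')$ for an independent copy $X'$. The difference equals $X_+^\top\mathcal L(X_-)+X_-^\top\mathcal L(X_+)$, where $X_\pm=(X\pm X')/\sqrt2$ are independent standard Gaussian matrices. Apply (a) to both terms. ∎

**Lemma C.2.** Let $s\ge\max\{1,\log|\Gamma|\}$. Suppose $\Gamma$ has row degrees at most $s$ and column degrees $k_j$. Let $Z\in\mathbb R^\Gamma$ be centered Gaussian, with covariance at most the diagonal matrix with entries $\tau^2/\max\{k_j,s\}$. Then $(\mathbb E\|Z\|^s)^{1/s}\le C\tau$.

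*Proof.* Adding an independent centered Gaussian can only increase the moment. So we may assume the entries are independent, with exactly the stated variances $v_{ij}$. Bandeira and van Handel (2016) prove
$$\mathbb E\|Z\|\le C\Big(\max_i\sum_jv_{ij}+\max_j\sum_iv_{ij}+\max_{ij}v_{ij}\log|\Gamma|\Big)^{1/2},$$
which is at most $C\tau$ here. The norm is $(\tau/\sqrt s)$-Lipschitz in the underlying standard Gaussians, so concentration gives the moment bound. ∎

**Lemma C.3.**

(a) (Talagrand, 1996.) Any law $\mu$ on Euclidean space can be coupled with the standard Gaussian law $\gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu\|\gamma)$.

(b) (Pietsch factorization; see Tropp, 2009.) Every real matrix $Z$ can be written as $Z'\operatorname{diag}(\sqrt{\mu_j})$, where $\mu$ is a probability vector and $\|Z'\|\le\sqrt{\pi/2}\,\|Z\|_{\infty\to2}$.

(c) (Carbery and Wright, 2001.) A nonzero polynomial $f$ of degree $k$ in standard Gaussians satisfies $\mathbb P(|f|\le\delta\|f\|_{L^2})\le Ck\delta^{1/k}$.
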